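# LINEAR REGRESSION WITH INTERVAL CENSORED DATA AND MANY UNKNOWN ERROR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Current status data are collected in $K$ strata of size $m\ge2$, with $n=Km$. The strata share $d$ regression coefficients, but each has its own unknown error distribution and design. We assume nondegenerate covariates with bounded fourth moments, bounded error densities, and censoring densities that are Hölder of known order $0<\alpha\le1$ and bounded below on a window carrying error mass. For all $K$, $m$ and $d\le n$, the minimax root mean squared error over the unit ball is shown to be of order

$$\Big(\frac dn\Big)^{1/2}+\Big(\frac d{nm}\Big)^{2/5}+\frac1{\sqrt d}\Big(\frac{d^2}{nm}\Big)^{(1+\alpha)/(3+2\alpha)}.$$

For fixed $d$ the errors need not have densities, and root-$n$ estimation is possible if and only if $m\gtrsim K^{1/(1+2\alpha)}$. Above this threshold, under further boundedness and continuity conditions, the sum of the semiparametric informations of the strata is attained.

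*AMS subject classifications.* Primary 62G20, 62C20; secondary 62N02.

*Key words and phrases.* Current status data, binary choice, incidental parameters, minimax rate, $U$-statistics.

## 1. Introduction

Let

$$Y_{si}=\beta^\top Z_{si}+\varepsilon_{si},\qquad 1\le s\le K,\quad 1\le i\le m,\tag{1.1}$$

with $\beta\in\mathbb R^d$ unknown. Each response is compared with a censoring time, and we see only

$$X_{si}=(\delta_{si},T_{si},Z_{si}),\qquad \delta_{si}=I\{Y_{si}\le T_{si}\}.\tag{1.2}$$

All observations are independent. Within stratum $s$ they are identically distributed, and the error is independent of $(T,Z)$ with distribution function $F_s$. Neither $F_s$ nor the law of $(T,Z)$ is known, and both may change from one stratum to the next. The sample size is $n=Km$.

The strata may be litters in a bioassay, production lots in destructive testing, or clinics with their own patients and examination schedules. In econometrics (1.1)–(1.2) is a binary choice panel with $K$ individuals and $m$ periods. It is an incidental parameter problem [Neyman and Scott (1948)] in which the incidental parameters are whole distributions.

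The two extreme cases have long been studied. For $K=1$, Cosslett (1987) found the information bound. Root-$n$ and efficient estimators were given by Klein and Spady (1993), Li and Zhang (1998) and Groeneboom and Hendrickx (2018), and Fan, Han, Li and Zhou (2020) treated rank estimators with growing $d$. For fixed $m$, the estimator of Manski (1987) and its smoothed version [Horowitz (1992), Charlier, Melenberg and van Soest (1995)] are slower than root-$n$. Chamberlain (2010) showed that for $m=2$, with unrestricted fixed effects, the information vanishes unless the errors are logistic; see Davezies, D'Haultfœuille and Mugnier (2023) for $m\ge3$. Honoré and Lewbel (2002) recover the root-$n$ rate when the density of $T$ can be learned by pooling individuals. For growing $m$, Hahn and Newey (2004) obtain root-$n$ inference when $m\gg K^{1/3}$, provided that the likelihood is known up to a scalar effect per individual. We know of no minimax theory between the extremes when the $F_s$ are unknown.

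The simple estimator of Li and Zhang (1998) suggests that there should be one. It compares observations with nearby indices, allows a very small bandwidth and never estimates the error distribution. This raises the question of how many observations per error distribution are really needed.

We answer it, with their range of Hölder conditions on the design, by finding the minimax rate jointly in $K$, $m$ and $d$. For fixed $d$, a single bandwidth is optimal whatever the $F_s$. For growing $d$ and bounded error densities, a faster rate than the single-bandwidth bound is possible when $\alpha<1$, by letting the bandwidth depend on the direction in $\mathbb R^d$. In particular, $\alpha$ disappears from the rate once $d\ge n^{1/3}$.

## 2. Estimation of $\beta$

We give a simple estimator, a minimax estimator and an efficient estimator. The proofs occupy Sections 3–5.

Let $B$ be the unit ball of $\mathbb R^d$ and $T_b=T-b^\top Z$. Fix $0<\alpha\le1$, an integer $M\ge4$ and $0<\nu\le1/(60M)$. In a generic stratum, let $g(t|z)$ be the conditional density of $T$ given $Z=z$. Consider the conditions

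$$\operatorname{Cov}(Z)\succeq I/M,\qquad E(v^\top Z)^4\le M\quad\text{for }\|v\|=1,\tag{2.1}$$

$$g(t|z)\le M,\qquad |g(t|z)-g(t'|z)|\le H(z)|t-t'|^\alpha\quad\text{with }EH^2(Z)\le M,\tag{2.2}$$

$$g(t|z)\ge\nu\quad\text{for }|t|\le10M,\qquad F(1)-F(-1)\ge\nu,\tag{2.3}$$

$$F\text{ has a density }f\le M.\tag{2.4}$$

Condition (2.3) says that the censoring times cover a region where the errors have mass. Let $\mathcal P$ be the model in which $\beta\in B$ and every stratum satisfies (2.1)–(2.3). Let $\mathcal P_0$ be the submodel in which (2.4) also holds. Put

$$\mathcal R(\mathcal P)=\inf_{\hat\beta}\sup_{\mathcal P}\{E\|\hat\beta-\beta\|^2\}^{1/2}.$$

Unless stated otherwise, the constants $c$ and $C$ and those in $\lesssim$ and $\asymp$ depend only on $(\alpha,M,\nu)$. Throughout, $m\ge2$.

### 2.1. *A simple method*

Let $h\le1/2$ be a power of $1/2$, and put $\ell_j=2^{-j}h$ and $\mathcal W=[-7M,7M)$. A *$j$-cell* is a dyadic subinterval of $\mathcal W$ of length $\ell_j$. Let $k_j(u,u')=1/\ell_j$ if $u$ and $u'$ lie in the same $j$-cell, and $k_j(u,u')=0$ otherwise. For a group of $q$ observations from one stratum, form the $U$-statistics

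$$\frac1{q(q-1)}\sum_{i\ne l}k_j(T_{i,b},T_{l,b})(\delta_i-\delta_l)Z_i,\qquad \frac1{q(q-1)}\sum_{i\ne l}k_j(T_{i,b},T_{l,b})Z_iZ_l^\top .\tag{2.5}$$

The first is a pairwise version of the estimating function of Li and Zhang (1998). It rests on their inequality $(b-\beta)^\top\operatorname{Cov}(\delta,Z|T_b)\ge0$.

The data are arranged in *units*, each consisting of a first and a second group of size $q$.

- If $m\ge4$, take $q=\min(\lfloor m/2\rfloor,1/h)$ and cut each stratum into $\lfloor m/(2q)\rfloor$ units.
- If $m\le3$, take $q=2$ and pair off the strata. Each stratum of a pair supplies one group, and a fair coin decides which group is first.

Let $N$ be the number of units. For a batch of $J$ units, let $\xi_j(b)$ be the average of the first statistic in (2.5) over the first groups. Let $\hat V_j(b)$ be the average of the second statistic over the second groups. Put $\sigma^2=1/(Jq^2h)$.

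Take $k_0=\lceil\log^2n\rceil$ disjoint batches, the $k$th having $\lfloor N/(2k^2)\rfloor$ units. Given an estimating function $\xi$, start at $b_{k_0}=0$ and compute

$$b_{k-1}=\Pi_B\{b_k-\gamma\,\xi(b_k)\}\quad\text{from batch }k,\qquad k=k_0,\dots,1.\tag{2.6}$$

Here $\Pi_B$ is the projection on $B$ and $\gamma$ is a small constant. The estimator is $b_0$, or $0$ if $N<2k_0^2$. By "bandwidth $h_*$" we mean that $h$ is the largest power of $1/2$ not exceeding $\min(h_*,h_0)$, where $h_0\le1/2$ is another small constant.

**THEOREM 2.1.** *Let $\tilde\beta$ be given by (2.6) with $\xi=\xi_0$ and bandwidth $(d/nm)^{1/(3+2\alpha)}$. Then, for all $K$, $m$ and $d$,*

$$\sup_{\mathcal P}\{E\|\tilde\beta-\beta\|^2\}^{1/2}\lesssim\Big(\frac dn\Big)^{1/2}+\Big(\frac d{nm}\Big)^{(1+\alpha)/(3+2\alpha)}.\tag{2.7}$$

The $F_s$ may be discrete or singular here. For $K=1$ the bound is of order $\sqrt{d/n}$.

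### 2.2. *Minimax estimation*

The bias of $\xi_0$ arises when the local fluctuations of $F_s$ line up with those of $E[Z|T_b]$. The latter have bounded total size, so they cannot be large in many directions. The directions in which they are large can be found from the design, and a smaller bandwidth can be used there at little cost in variance.

Define

$$\hat\Gamma(b)=h^{2\alpha}\hat V_0(b)+\sum_{j\ge0}(2/3)^j\{\hat V_{j+1}(b)-\hat V_j(b)\},\qquad t_j=(5/2)^j\Big(\sqrt d\,\sigma+\frac{h^{2\alpha}}d\Big).\tag{2.8}$$

Let $Q_j$ be the spectral projection of $\hat\Gamma(b)$ for the eigenvalues $\lambda$ with $t_{j-1}<|\lambda|\le t_j$; for $j=0$ take $|\lambda|\le t_0$. Set

$$\xi_*(b)=\sum_{j\ge0}Q_j\xi_j(b).\tag{2.9}$$

Almost surely both series have finitely many nonzero terms. Finally, put

$$h_1=\Big(\frac{d^2}{nm}\Big)^{1/(3+2\alpha)},\qquad h_2=\Big(\frac d{nm}\Big)^{1/5},\qquad r=\sqrt{\frac dn}+h_2^2+\frac{h_1^{1+\alpha}}{\sqrt d}.\tag{2.10}$$

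**THEOREM 2.2.** *For all $K\ge1$, $m\ge2$ and $d\ge1$,*

$$\mathcal R(\mathcal P_0)\asymp\min(1,r).$$

*This rate is attained by (2.6) with $\xi=\xi_*$ and bandwidth $\min(h_1,h_2)$.*

Since $h_2^4=d/(nmh_2)$ and $h_1^{2+2\alpha}/d=d/(nmh_1)$, we have

$$r^2\asymp\frac d{n\min(1,mh_1,mh_2)}.\tag{2.11}$$

**COROLLARY 2.1.** *Let $d\le n$.*

(i) *If $d$ is bounded or $\alpha=1$, the bound (2.7) is the minimax rate over $\mathcal P$. For fixed $d$, $\mathcal R(\mathcal P)\asymp n^{-1/2}$ if and only if $m\gtrsim K^{1/(1+2\alpha)}$.*

(ii) *$\mathcal R(\mathcal P_0)\asymp\sqrt{d/n}$ if and only if $m\gtrsim\max\{(n/d)^{1/4},(n/d^2)^{1/(2+2\alpha)}\}$.*

(iii) *If $d\ge n^{1/3}$, then $\mathcal R(\mathcal P_0)\asymp(d/n)^{1/2}+(d/nm)^{2/5}$ for every $0<\alpha\le1$.*

PROOF. Parts (i) and (ii) follow from the two theorems, (2.11) and $\mathcal P_0\subset\mathcal P$. For (iii), if $m\ge(n/d)^{1/4}$, then $d^2m^2\ge n$ and so $mh_1\ge1$. Otherwise $m\le n^{1/6}$, so that $d^7\ge(nm)^2$ and $h_1\ge h_2$. □

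### 2.3. *Efficient estimation*

Let $g_s$ be the density of $T_\beta$ in stratum $s$, and let $v_s(u)=\operatorname{Cov}(Z|T_\beta=u)$. The information of Cosslett (1987) for that stratum and its average are

$$I_s=\int\frac{f_s^2}{F_s(1-F_s)}\,v_sg_s\,du,\qquad \bar I=\frac1K\sum_sI_s .$$

Fix $d$, a constant $M'$ and a modulus of continuity $\omega$. Let $\mathcal P_1$ be the submodel of $\mathcal P_0$ in which every stratum has $\|Z\|,|T|,H\le M'$ and, on $[-3M',3M']$, has $\nu\le F\le1-\nu$ and a density with modulus $\omega$.

**THEOREM 2.3.** *Let $d$ be fixed and $m/K^{1/(1+2\alpha)}\to\infty$. There are estimators such that, uniformly over $\mathcal P_1$,*

$$(n\bar I)^{1/2}(\hat\beta-\beta)\to_{\mathcal D}N(0,I).$$

No rate of convergence is required of the estimates of the individual $F_s$ or $f_s$ beyond consistency.

### 2.4. *Remarks*

For $\alpha=1$ and fixed $d$ the threshold is $m\asymp K^{1/3}$. This is the order that Hahn and Newey (2004) need with a known likelihood and one scalar per stratum, whereas here each stratum has an unknown distribution. For fixed $m$ and $d$, the exponent in (2.7) runs from the cube root as $\alpha\to0$ to the smoothed maximum score exponent $2/5$ at $\alpha=1$.

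For right censored data, Gehan's statistic is a monotone estimating function of order two with no bandwidth [Fygenson and Ritov (1994)]. The lower bound shows that current status data have no such function of any finite order.

**COROLLARY 2.2.** *Fix $d$ and $m$. There is no function $\Phi(x_1,\dots,x_m;b)$ such that, for some $c,C>0$, all $b\in B$ and all one-stratum laws in $\mathcal P_0$,*

$$E\|\Phi\|^2\le C,\qquad (b-\beta)^\top E\Phi(X_1,\dots,X_m;b)\ge c\|b-\beta\|^2 .$$

PROOF. Otherwise run $b_{s+1}=\Pi_B\{b_s-\Phi(X_{s1},\dots,X_{sm};b_s)/(cs)\}$ through the strata. Then $a_s=E\|b_s-\beta\|^2$ satisfies $a_{s+1}\le(1-2/s)a_s+C/(cs)^2$. Hence $a_K=O(1/K)$, contradicting Theorem 2.2. □

This excludes every convex $U$-statistic criterion whose subgradients have bounded second moments and whose expectation grows uniformly quadratically away from $\beta$.

Several ingredients come from earlier work. Gradient steps for a monotone index model go back to Kalai and Sastry (2009), and differencing of neighbors is familiar from the partially linear model [Yatchew (1997)]. The lower bound correlates random perturbations of two nuisance functions, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). It also counts clusters of nearby design points, as in Shen, Gao, Witten and Han (2020). The direction-dependent bandwidth, and the two priors which together show it to be optimal, appear to be new.

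The estimators use $\alpha$, $M$ and $\nu$. We do not determine the minimax rate over the larger model $\mathcal P$ when $\alpha<1$ and $d\to\infty$. It lies between $\min(1,r)$ and (2.7).

## 3. Proof of the upper bounds

Write $\Delta=b-\beta$.

### 3.1. *Convergence via bounds for the estimating functions*

**THEOREM 3.1.** *Fix $b\in B$ and a batch. There is a vector $S$, depending on no random quantity except the coins, such that under $\mathcal P$*

$$\Delta^\top S\ge c\|\Delta\|^2,\qquad\|S\|\le C\|\Delta\|,\tag{3.1}$$

$$E\|\xi_0(b)-S\|^2\lesssim h^{2\alpha}\|\Delta\|^2+d\sigma^2+h^{2+2\alpha},\tag{3.2}$$

*and under $\mathcal P_0$*

$$E\|\xi_*(b)-S\|^2\lesssim h^{2\alpha}\|\Delta\|^2+d\sigma^2+h^4+h^{2+2\alpha}/d.\tag{3.3}$$

PROOF OF THEOREM 2.1 AND OF THE UPPER BOUND IN THEOREM 2.2. The error of our estimators never exceeds 2, so we may assume that $n$ exceeds any given constant. Both bandwidths satisfy $h\gtrsim(nm)^{-1/3}\ge n^{-2/3}$. Hence $N\gtrsim n/q\ge nh\gtrsim n^{1/3}$, and $N\ge2k_0^2$. For batch $k$,

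$$\sigma^2\lesssim\frac{k^2}{nqh}\lesssim\frac{k^2}{n\min(1,mh)}.$$

Let $\rho$ be the right side of (2.7) or $r$, as appropriate. By the choice of bandwidth and (2.11), the terms of (3.2) or (3.3) not involving $\Delta$ are $O(k^2\rho^2)$.

With $\gamma=c/C^2$, (3.1) gives $\|\Delta-\gamma S\|\le(1-2c_1)\|\Delta\|$ for a constant $c_1>0$. The iterate $b_k$ is independent of batch $k$, and $\Pi_B$ is a contraction. Thus $e_k=\{E\|b_k-\beta\|^2\}^{1/2}$ satisfies

$$e_{k-1}\le(1-2c_1+Ch^\alpha)e_k+Ck\rho .$$

Choose $h_0$ so that $Ch_0^\alpha\le c_1$. Then

$$e_0\le(1-c_1)^{k_0}+C\rho\sum_{k\ge1}k(1-c_1)^{k-1}\lesssim\rho.\qquad\square$$

### 3.2. *A spectral lemma*

The next lemma needs only second moments. This is why no logarithms appear in the rate.

**LEMMA 3.1.** *Let $\Gamma\succeq0$ be fixed. Let $\hat\Gamma=\Gamma+R$ be symmetric, with $E(v^\top Rw)^2\le\sigma^2$ for all unit vectors $v,w$. Let $P_t$ be the spectral projection of $\hat\Gamma$ for $[-t,t]$. Then*

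$$E\operatorname{rank}(I-P_t)\le\frac{2\operatorname{trace}\Gamma}t+\frac{4d^2\sigma^2}{t^2}.\tag{3.4}$$

*If a fixed vector $x$ satisfies $(v^\top x)^2\le\lambda^2v^\top\Gamma v$ for all $v$, then*

$$E\|P_tx\|^2\le\lambda^2(8t+2d\sigma^2/t).\tag{3.5}$$

PROOF. By Weyl's inequality, the number of singular values of $\hat\Gamma$ above $t$ is at most the number of those of $\Gamma$ above $t/2$ plus the number of those of $R$ above $t/2$. Since $E\|R\|_F^2\le d^2\sigma^2$, (3.4) follows.

Write $x=\Gamma^{1/2}y$ with $\|y\|\le\lambda$, and split $y$ according to whether the eigenvalues of $\Gamma$ exceed $t$. This gives $x=x_1+\Gamma x_2$ with fixed vectors satisfying $\|x_1\|\le\lambda\sqrt t$ and $\|x_2\|\le\lambda/\sqrt t$. Since $\|P_t\hat\Gamma\|\le t$,

$$\|P_tx\|\le\|x_1\|+t\|x_2\|+\|Rx_2\|.$$

Finally, $E\|Rx_2\|^2\le d\sigma^2\|x_2\|^2$. □

### 3.3. *Proof of Theorem 3.1*

Steps 1–3 concern a single group. Step 4 averages over the batch.

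STEP 1. *Means.* Given $Z$, the index $T_b$ has density $g_Z(u)=g(u+b^\top Z|Z)$. Given $Z$ and $T_b=u$, the mean of $\delta$ is $F(u+\Delta^\top Z)=F(u)+e(u,Z)$, say. Since $F$ is a distribution function,

$$\int|e(u,Z)|\,du=|\Delta^\top Z|.\tag{3.6}$$

Put $g(u)=Eg_Z(u)$ and $A(u)=EZg_Z(u)$. By (2.1), (2.2) and the Cauchy–Schwarz inequality applied to each $v^\top A$, both functions are bounded and Hölder of order $\alpha$ in Euclidean norm. The constants do not depend on $d$. Let $g_j$ and $A_j$ be their averages over $j$-cells. In the rest of this section, integrals in $u$ are over $\mathcal W$.

The first statistic in (2.5) has mean $S_j+B_j$, where

$$S_j=\int\{E[eZg_Z]\,g_j-E[eg_Z]\,A_j\}\,du,\qquad B_j=\int F\{(A-A_j)g_j-(g-g_j)A_j\}\,du.\tag{3.7}$$

Let $S$ be $S_j$ with $(g,A)$ in place of $(g_j,A_j)$. By (3.6) and $E|\Delta^\top Z||v^\top Z|\lesssim\|\Delta\|\|v\|$,

$$\|S\|\lesssim\|\Delta\|,\qquad\|S_j-S\|\lesssim\ell_j^\alpha\|\Delta\|.\tag{3.8}$$

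The expression in braces in $B_j$ is $O(\ell_j^\alpha)$ and integrates to zero over each $j$-cell. So on each cell we may subtract from $F$ its infimum there. The oscillations of $F$ over the cells sum to at most one, whence

$$\|B_j\|\lesssim\ell_j^{1+\alpha}.\tag{3.9}$$

For independent copies $Z_1,Z_2$ of $Z$, put $D_i=\Delta^\top Z_i$. Then

$$\Delta^\top S=\frac12E\int\{F(u+D_1)-F(u+D_2)\}(D_1-D_2)\,g_{Z_1}(u)g_{Z_2}(u)\,du,$$

and the integrand is nonnegative. Let $\Omega$ be the event that $|b^\top Z_i|$ and $|\beta^\top Z_i|$ are at most $3M$ for $i=1,2$. On $\Omega$, (2.3) gives $g_{Z_i}\ge\nu$ on $\mathcal W$ and

$$(D_1-D_2)\int\{F(u+D_1)-F(u+D_2)\}\,du=(D_1-D_2)\int_{D_2}^{D_1}\{F(t+7M)-F(t-7M)\}\,dt\ge\nu(D_1-D_2)^2.$$

By (2.1), we have $E(D_1-D_2)^2\ge2\|\Delta\|^2/M$, $E(D_1-D_2)^4\le16M\|\Delta\|^4$ and $P(\Omega^c)\le4/(81M^3)$. Hence $E(D_1-D_2)^2I_\Omega\ge\|\Delta\|^2/M$, and

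$$\Delta^\top S\ge\nu^3\|\Delta\|^2/(2M).\tag{3.10}$$

STEP 2. *The direction of the bias.* Assume (2.4). The second statistic in (2.5) has mean $V_j=\int A_jA_j^\top du$. Put $a_j=A_{j+1}-A_j$. By orthogonality, $V_{j+1}-V_j=\int a_ja_j^\top du$. Define

$$\Gamma=h^{2\alpha}V_0+\sum_{j\ge0}(2/3)^j\int a_ja_j^\top du .$$

Then $\Gamma\succeq0$ and

$$\operatorname{trace}\Gamma\lesssim h^{2\alpha},\qquad\int a_ja_j^\top du\preceq(3/2)^j\,\Gamma,\qquad\ell_j^{2\alpha}V_j\preceq(3/2)^j\,\Gamma.\tag{3.11}$$

In $B_j$ write $A-A_j=\sum_{i\ge j}a_i$. The function $a_ig_j$ integrates to zero over each $i$-cell, and $F$ oscillates by at most $M\ell_i$ on such a cell. The same holds for $(g-g_j)A_j$ on the $j$-cells. Therefore

$$|v^\top B_j|\lesssim\sum_{i\ge j}\ell_i\int|v^\top a_i|\,du+\ell_j^{1+\alpha}\int|v^\top A_j|\,du .$$

The Cauchy–Schwarz inequality and (3.11) yield

$$(v^\top B_j)^2\lesssim h^2(3/8)^j\,v^\top\Gamma v\qquad\text{for all }v.\tag{3.12}$$

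STEP 3. *Variances.* For unit vectors $v,w$, apply $v^\top$ to the first statistic in (2.5) and $v^\top(\cdot)w$ to the second. Each resulting kernel is bounded in absolute value by $k_j(T_{1,b},T_{2,b})p_1(Z_1)p_2(Z_2)$ with $Ep_i^2\lesssim1$. Since $g_Z\le M$, the kernel has second moment $O(1/\ell_j)$. Its conditional expectation given either observation has second moment $O(1)$. As $qh\le1$, Hoeffding's variance formula bounds the variance by

$$C\Big(\frac1q+\frac1{q^2\ell_j}\Big)\lesssim\frac{2^j}{q^2h}.\tag{3.13}$$

STEP 4. *The batch.* Now let $S$ and $S_j$ denote averages over the first groups. Let $B_j$ and $\Gamma$ denote averages over all $2J$ groups. Inequalities (3.8)–(3.10), the trace bound in (3.11), and (3.12) survive averaging, the last by Jensen's inequality. In particular, (3.1) holds. Write

$$\xi_j-S=(S_j-S)+B_j+U_j+N_j,\qquad N_j=\xi_j-E[\xi_j|\text{coins}].$$

Given the coins, $N_j$ is centered and independent of $\hat\Gamma$. By (3.13) its covariance is at most $C2^j\sigma^2I$.

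If $m\ge4$, the two groups of a unit have the same law and $U_j=0$. If $m\le3$, then $U_j$ is an average of $J$ independent centered vectors of norm $O(\ell_j^{1+\alpha})$, and $1/J\lesssim\sigma^2$ because $q=2$. In both cases $\sum_jE\|U_j\|^2\lesssim\sigma^2$. Taking $j=0$ proves (3.2).

Next, $\sum_j(2/3)^j2^{j/2}<\infty$. So (3.13) and Minkowski's inequality give $E\{v^\top(\hat\Gamma-\Gamma)w\}^2\lesssim\sigma^2$; when $m\le3$ the coins again add only $O(1/J)$. Thus Lemma 3.1 applies, with $C\sigma^2$ in place of $\sigma^2$. The $Q_j$ are orthogonal projections summing to $I$, so

$$\|\xi_*-S\|^2=\sum_j\|Q_j(\xi_j-S)\|^2 .$$

The terms $S_j-S$ and $U_j$ contribute $O(h^{2\alpha}\|\Delta\|^2+\sigma^2)$ to the expectation. Since $t_0\ge\sqrt d\,\sigma$ and $t_0\ge h^{2\alpha}/d$, (3.4) gives $E\operatorname{rank}Q_j\lesssim d(2/5)^j$. Hence

$$\sum_jE\|Q_jN_j\|^2\lesssim\sum_j2^j\sigma^2\,d(2/5)^j\lesssim d\sigma^2 .$$

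By (3.5), (3.12) and $d\sigma^2/t_j\le t_j$,

$$\sum_jE\|Q_jB_j\|^2\lesssim h^2\sum_j(3/8)^jt_j\lesssim h^2\sqrt d\,\sigma+h^{2+2\alpha}/d .$$

Since $2h^2\sqrt d\,\sigma\le h^4+d\sigma^2$, (3.3) follows. □

## 4. Proof of the lower bound

For $\theta\in\{-1,1\}^d$ we take $\beta=\eta\theta/\sqrt d$ with $0<\eta\le1$. The nuisance parameters are drawn from a prior, independently across strata. Let $P_\theta$ be the resulting law of the data and $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

Assouad's lemma [Tsybakov (2009), Theorem 2.12] states that $\max_\theta E_\theta\|\hat\beta-\beta\|^2\gtrsim\eta^2$ for every estimator, provided that $\mathsf H^2(P_\theta,P_{\tilde\theta})\le1$ whenever $\theta$ and $\tilde\theta$ differ in one coordinate. If the priors are carried by $\mathcal P_0$, this gives $\mathcal R(\mathcal P_0)\gtrsim\eta$.

### 4.1. *Two priors*

Let $g_0$ be the trapezoidal density that equals $1/(21M)$ on $[-10M,10M]$ and vanishes outside $[-11M,11M]$. Put $f_0=1/(60M)$ and $F_0(t)=1/2+f_0t$ for $|t|\le12M$. Keep $F_0$ constant for a further distance $\sqrt d$ on each side, and spread the remaining mass uniformly over the next two unit intervals.

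For $h\le1/8$ and integers $j$ with $|jh|\le11M+1$, let

$$\varphi_j(t)=(1-|t/h-j|)_+,\qquad\psi_j(t)=\min\{1,(3-|t/h-j|)_+\}.$$

Then

$$\sum_j\varphi_j(t)\psi_j(t-t')=1\qquad\text{for }|t|\le11M,\ |t'|\le h.\tag{4.1}$$

Take signs $\tau_j$ and odd functions $\zeta_j:\{-1,1\}^d\to[-1/4,1/4]$. They define a stratum with

$$F=F_0+\frac{f_0h}4\sum_j\tau_j\psi_j,\qquad(T,Z)\sim g_0(t)2^{-d}\{1+x(t,z)\},\qquad x(t,z)=\sum_j\varphi_j(t)\zeta_j(z).\tag{4.2}$$

The pairs $(\tau_j,\zeta_j)$ are drawn independently in one of two ways. Write $y=\theta^\top z/\sqrt d$.

*Prior 1.* Let $\epsilon_j$ be a fair sign and $\iota_j$ an independent uniform element of $\{1,\dots,d\}$. Put

$$\zeta_j(z)=\frac{h^\alpha}4\epsilon_jz_{\iota_j},\qquad\tau_j=\epsilon_j\theta_{\iota_j},\qquad\eta=\frac{h^{1+\alpha}}{16\sqrt d}.$$

*Prior 2.* Let $\tau_j$ be a fair sign and $\chi(t)=\operatorname{sign}(t)\min(|t|,1-|t|)_+$. Put

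$$\zeta_j(z)=\frac14\tau_j\chi(hy),\qquad\eta=\frac{h^2}{16}.$$

Under Prior 1 the design is rough in all directions, and its law does not involve $\theta$. Under Prior 2 it is rough only in the direction $\theta$, but too weakly to reveal it.

Every realization lies in $\mathcal P_0$:

- On $[-12M,12M]$ the density of $F$ is between $f_0/2$ and $3f_0/2$.
- The law of $Z$ has density in $[3/4,5/4]$ with respect to the uniform law. This gives (2.1), and also $g(t|z)\ge1/(35M)$ for $|t|\le10M$.
- Under either prior $|x(t,z)-x(t',z)|\le(1+|y|)|t-t'|^\alpha/2$. This gives (2.2) with $H(z)=(1+|y|)/M$.

Also, $1/4\le F(T_\beta)\le3/4$ always.

**THEOREM 4.1.** *There is $c_0>0$ such that, under either prior, $mh\le c_0$ implies*

$$\mathsf H^2(P_\theta,P_{\tilde\theta})\lesssim nmh\,\eta^2/d\tag{4.3}$$

*whenever $\theta$ and $\tilde\theta$ differ in one coordinate.*

PROOF OF THE LOWER BOUND IN THEOREM 2.2. First take $\tau_j=\zeta_j=0$. Each observation then contributes $O(\eta^2/d)$ to $\mathsf H^2$, so $\mathcal R(\mathcal P_0)\gtrsim\min(1,\sqrt{d/n})$. This settles the case $d>n$.

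Let $d\le n$ and $i\in\{1,2\}$. If $mh_i>c_0$, the term $\{d/(nmh_i)\}^{1/2}$ of $r$ is $O(\sqrt{d/n})$ and is already accounted for. Otherwise use Prior $i$ with $h=ch_i$. For a small constant $c$, (2.10) and (4.3) give $\mathsf H^2\le1$, while $\eta\asymp\{d/(nmh_i)\}^{1/2}$. □

### 4.2. *Proof of Theorem 4.1*

Since $\mathsf H^2$ is subadditive over independent components, it suffices to prove the bound $Cm^2h\eta^2/d$ for one stratum. Tildes mark quantities computed under $\tilde\theta$. Note that $|y-\tilde y|=2/\sqrt d$.

STEP 1. *Reduction to clusters.* Under Prior 2, call $z$ *exceptional* if $h|y|>2$. Under Prior 1 no $z$ is exceptional. For exceptional $z$, all $\zeta_j(z)$ and $\tilde\zeta_j(z)$ vanish. For the other $z$, both $|\beta^\top z|$ and $|\tilde\beta^\top z|$ are at most $h$.

Let $\mathcal G$ record all the $T_i$, which $Z_i$ are exceptional, and the values of those that are. The $\zeta_j$ are odd and the exceptional set is symmetric. So $\mathcal G$ is independent of the $(\tau_j,\zeta_j)$ and has the same law under $\theta$ and $\tilde\theta$.

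Put $u_i=T_i-\beta^\top Z_i$ if $Z_i$ is exceptional, and $u_i=T_i$ otherwise. The $u_i$ are $\mathcal G$-measurable and i.i.d., with density at most one. Under both hypotheses, observation $i$ involves only those $j$ with $|jh-u_i|<4h$. Join $i$ and $l$ when $|u_i-u_l|\le8h$, and call the connected components *clusters*. Given $\mathcal G$, the clusters are independent. Hence $\mathsf H^2$ is at most the expected sum of their conditional squared Hellinger distances.

As conditional reference measure, let the nonexceptional $Z_i$ be uniform on the nonexceptional set and let the $\delta_i$ be fair coins. A cluster of size $k$ then has likelihood

$$L=E_\pi\prod_i(1+x_i)(1+w_i),\qquad x_i=x(T_i,Z_i),\quad w_i=(2\delta_i-1)\{2F(T_{i,\beta})-1\},$$

where $E_\pi$ averages over the prior. Here $|x_i|\le1/4$ and $|w_i|\le1/2$, so $L\ge(3/8)^k$. The squared distance for the cluster is therefore at most $(8/3)^k$ times the reference expectation of $(L-\tilde L)^2$.

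STEP 2. *Single observations.* We have $E_\pi x=0$ and, by (4.1),

$$E_\pi\{1+x(t,z)\}F(t-\beta^\top z)=F_0(t-\beta^\top z)+\frac{f_0h}4E_\pi\tau_j\zeta_j(z).\tag{4.4}$$

This also holds for exceptional $z$, where the last term is zero.

The last term equals $f_0\beta^\top z$ for all $z$ under Prior 1, and for $h|y|\le1/2$ under Prior 2. The right side of (4.4) is then $F_0(t)$, whatever $\theta$ is. Consequently $L=\tilde L$, except under Prior 2 when $h|y|>1/4$. In that case (4.4) gives $|L-\tilde L|\lesssim\eta/\sqrt d$. By Chebyshev's inequality this event has probability at most $16h^2$ for uniform $z$. Clusters of size one thus contribute $O(mh^2\eta^2/d)$.

STEP 3. *Larger clusters.* We claim that

$$|L-\tilde L|\le C^k\frac\eta{\sqrt d}\Big(1+\sum_i|y_i|\Big),\tag{4.5}$$

where the sum runs over the nonexceptional members of the cluster. Replacing $\tilde\beta$ by $\beta$ in the argument of $F$ changes each $w_i$ by $O(\eta/\sqrt d)$. This changes $\tilde L$ by at most $C^k\eta/\sqrt d$, so we assume that it has been done.

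Under Prior 1, use the same $(\epsilon_j,\iota_j)$ for both hypotheses, so that $x_i=\tilde x_i$. Both $(\tau_j)$ and $(\tilde\tau_j)$ are i.i.d. fair signs. Hence $D=\prod(1+w_i)-\prod(1+\tilde w_i)$ has prior mean zero, and

$$L-\tilde L=E_\pi\Big[\Big\{\prod(1+x_i)-1\Big\}D\Big].$$

The factor in braces is at most $C^kh^\alpha$ in absolute value, and $|D|\le C^kh$. Moreover, $D=0$ unless $\iota_j$ is the flipped coordinate for one of the at most $8k$ relevant $j$. That event has probability at most $8k/d$. So $|L-\tilde L|\le C^kh^{1+\alpha}/d$ for a larger $C$, which proves (4.5).

Under Prior 2, use the same $\tau=(\tau_j)$ for both hypotheses. Telescoping gives

$$L-\tilde L=\sum_iE_\pi(x_i-\tilde x_i)R_i(\tau),$$

where $R_i$ is the product of the remaining factors. The difference $x_i-\tilde x_i$ has prior mean zero and is $O(h/\sqrt d)$. We may therefore replace $R_i(\tau)$ by $R_i(\tau)-R_i(0)$. Setting $\tau=0$ changes each $w_l$ by $O(h)$. It changes $x_l$ and $\tilde x_l$ by $O\{h(1+|y_l|)\}$ if $Z_l$ is nonexceptional, and not at all otherwise. Since $\eta\asymp h^2$, (4.5) follows again.

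Each $y_i$ in (4.5) has reference second moment at most one. So a cluster of size $k$ contributes at most $C^k\eta^2/d$.

STEP 4. *Counting.* A cluster of size $k$ lies within distance $8(k-1)h$ to the right of its leftmost point. The expected number of such clusters is therefore at most

$$m\binom{m-1}{k-1}\{8(k-1)h\}^{k-1}\le m(8e\,mh)^{k-1}.$$

For small $c_0$ and $mh\le c_0$, we have $\sum_{k\ge2}C^km(8e\,mh)^{k-1}\lesssim m^2h$. Together with Step 2, this proves (4.3). □

## 5. Proof of Theorem 2.3

The hypothesis is equivalent to $m/n^{1/(2+2\alpha)}\to\infty$. Choose $\ell$ with $m\ell\to\infty$ and $n\ell^{2+2\alpha}\to0$. All bounds below are uniform over $\mathcal P_1$, and constants may depend on $d$ and $M'$. Letting $b\to\beta$ in (3.10) shows that $\int f_sv_sg_s^2\,du\succeq cI$. By the Cauchy–Schwarz inequality, $cI\preceq I_s\preceq CI$.

Fix a small $\epsilon>0$. Let $\lambda(t)$ be $0$ for $t\le\epsilon$, $1/t$ for $t\ge2\epsilon$, and linear in between. Put

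$$w_s=\frac{f_s\,\lambda(g_s)}{F_s(1-F_s)}.$$

These weights are bounded and equicontinuous.

STEP 1. *Preliminary estimates.* Apply Theorem 2.1 to $\lceil\epsilon m\rceil$ observations from each stratum. This gives $\tilde\beta$ with $E\|\tilde\beta-\beta\|^2=O(1/n)$.

From another $\lceil\epsilon m\rceil$ observations of stratum $s$, form histogram estimates of $g_s$ and $F_sg_s$. Use the index $T_{\tilde\beta}$ and bins of width $m^{-1/4}$. The bias is $O(m^{-\alpha/4}+\|\tilde\beta-\beta\|^\alpha)$, and the variances of the bins sum to $O(m^{-1/2})$. So the uniform errors are $O_P(m^{-\alpha/4})$.

The ratio of the two estimates has the same accuracy for $F_s$ on $\{g_s\ge\epsilon/2\}$. Its difference quotient with step $m^{-\alpha/8}$ is uniformly consistent for $f_s$ on $\{g_s\ge3\epsilon/4\}$, by equicontinuity. Truncate these estimates to $[\nu,1-\nu]$ and $[0,M]$, and substitute them in $w_s$. Make the result constant on each cell $[i\ell,(i+1)\ell)$ by evaluating it at the midpoint. We obtain uniformly bounded weights $\hat w_s$ with

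$$\max_sE\|\hat w_s-w_s\|_\infty^2\to0.\tag{5.1}$$

STEP 2. *Expansion.* From the $n'$ unused observations, compute in each stratum the first statistic in (2.5). Use these cells of length $\ell$ on the whole line, and multiply the kernel by $\hat w_s(T_{i,b})$. Let $\xi(b)$ be the average over strata. We condition on the data of Step 1 and consider $b=b_n$ determined by those data, with $b-\beta=o_P(1)$.

The weights are bounded and constant on cells, so (3.7)–(3.9) hold with $\hat w_s$ inserted in the integrals. Also $e(u,Z)=f_s(u)\Delta^\top Z+o(\|\Delta\|)$ uniformly on the support. With (5.1), the conditional mean of $\xi(b)$ is therefore

$$\{\Lambda+o_P(1)\}(b-\beta)+O(\ell^{1+\alpha}),\qquad\Lambda=\frac1K\sum_s\int w_sf_sv_sg_s^2\,du .$$

In the Hoeffding decomposition of $\xi(b)$, the degenerate part has variance $O\{1/(Km^2\ell)\}=o(1/n)$. The linear part is the centered average over the observations of

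$$\hat w_s(T_b)\{\delta Z\,\bar g-Z\bar p+\bar P-\delta\bar A\}.$$

Here bars denote averages, over the cell of $T_b$, of $g$, $p=E[F_s(u+\Delta^\top Z)g_Z]$, $P=E[ZF_s(u+\Delta^\top Z)g_Z]$ and $A$. By (5.1) and equicontinuity, the mean squared difference between this function and

$$\rho_s(X)=w_s(T_\beta)g_s(T_\beta)\{\delta-F_s(T_\beta)\}\{Z-E[Z|T_\beta]\},$$

averaged over $s$, is $o_P(1)$. Hence

$$\xi(b)=\frac1{n'}\sum_{s,i}\rho_s(X_{si})+\Lambda(b-\beta)+o_P(\|b-\beta\|+n^{-1/2}).\tag{5.2}$$

STEP 3. *One step.* Put $\Sigma=K^{-1}\sum_s\operatorname{Cov}\rho_s$. The integrands of $\Lambda$ and $\Sigma$ agree with that of $\bar I$ where $g_s\ge2\epsilon$. Elsewhere all three are $O(\epsilon)$, and they vanish outside a bounded interval. Thus $\Lambda=\bar I+O(\epsilon)$ and $\Sigma=\bar I+O(\epsilon)$.

Let $\hat\Lambda$ be the matrix of difference quotients of $\xi$ at $\tilde\beta$, with step $n^{-1/4}$ in each coordinate. By (5.2), $\hat\Lambda=\Lambda+o_P(1)$. The estimator $\hat\beta=\tilde\beta-\hat\Lambda^{-1}\xi(\tilde\beta)$ therefore satisfies

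$$\hat\beta-\beta=-\Lambda^{-1}\frac1{n'}\sum_{s,i}\rho_s(X_{si})+o_P(n^{-1/2}).$$

The summands are independent, centered and bounded, and $n'/n\to1-2\epsilon$. By the Lindeberg theorem, the bounded Lipschitz distance between the law of $(n\bar I)^{1/2}(\hat\beta-\beta)$ and $N(0,I)$ has limit superior $O(\epsilon)$, uniformly over $\mathcal P_1$. Letting $\epsilon=\epsilon_n$ decrease to zero slowly enough completes the proof. □

## REFERENCES

CHAMBERLAIN, G. (2010). Binary response models for panel data: identification and information. *Econometrica* **78** 159–168.

CHARLIER, E., MELENBERG, B. and VAN SOEST, A. (1995). A smoothed maximum score estimator for the binary choice panel data model with an application to labour force participation. *Statist. Neerlandica* **49** 324–342.

COSSLETT, S. R. (1987). Efficiency bounds for distribution-free estimators of the binary choice and the censored regression models. *Econometrica* **55** 559–585.

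DAVEZIES, L., D'HAULTFŒUILLE, X. and MUGNIER, M. (2023). Fixed-effects binary choice models with three or more periods. *Quant. Econ.* **14** 1105–1132.

FAN, Y., HAN, F., LI, W. and ZHOU, X.-H. (2020). On rank estimators in increasing dimensions. *J. Econometrics* **214** 379–412.

FYGENSON, M. and RITOV, Y. (1994). Monotone estimating equations for censored data. *Ann. Statist.* **22** 732–746.

GROENEBOOM, P. and HENDRICKX, K. (2018). Current status linear regression. *Ann. Statist.* **46** 1415–1444.

HAHN, J. and NEWEY, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* **72** 1295–1319.

HONORÉ, B. E. and LEWBEL, A. (2002). Semiparametric binary choice panel data models without strictly exogeneous regressors. *Econometrica* **70** 2053–2063.

HOROWITZ, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* **60** 505–531.

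KALAI, A. T. and SASTRY, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. In *Proceedings of the 22nd Conference on Learning Theory*.

KLEIN, R. W. and SPADY, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica* **61** 387–421.

LI, G. and ZHANG, C.-H. (1998). Linear regression with interval censored data. *Ann. Statist.* **26** 1306–1327.

MANSKI, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. *Econometrica* **55** 357–362.

NEYMAN, J. and SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

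TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

YATCHEW, A. (1997). An elementary estimator of the partial linear model. *Econom. Lett.* **57** 135–143.
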